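# The Price of Ordered Attributes in Interactive Mining for a Random User

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Wong asked how many pairwise questions are needed to find a user's favorite among $n$ tuples when some attributes are ordered (everyone wants a lower price) and the others are unordered (each user has an ideal size). We settle this question, up to constant factors, for a worst-case real-valued dataset and a random user. The number $m$ of unordered attributes is fixed. The user is drawn from a known log-concave prior and answers without noise. The output must be exact except with probability $\delta\le 1/4$.

The ordered attributes turn out to matter only through the number $L$ of distinct values that they contribute to the squared distance. The expected number of questions needed to list the $k$ nearest tuples in order is
$$\Theta\Big(\log n+\min\big\{n,\ \delta^{-(m-1)/2},\ k+L+\log(1/\delta)+\delta^{-(m-2)/2}\big\}\Big),$$
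where the lower bound holds for the uniform prior. For $m=2$ and $\delta=n^{-2}$, the favorite costs $\Theta(\log n)$ questions without ordered attributes and $\Theta(n)$ with a single one. For $k=1$, the term $\log n$ in the upper bound can be replaced by the entropy of the favorite.

## 1 INTRODUCTION

Suppose that Bob is choosing a wine. He has an ideal acidity and an ideal sweetness, which he cannot state as numbers. These attributes are *unordered*. Like everyone else, he prefers a higher grade and a lower price. These attributes are *ordered*. A shop can show him two of its wines, ask which he prefers, and repeat until it knows his favorite.

Wang and Wong [16] formalized this task as *Interactive Mining with Ordered and Unordered Attributes (IOU)*. They proved a lower bound of $\Omega(\log n)$ questions and matched it for one attribute of each kind. For more attributes, their algorithm *BS* asks $O(n)$ questions. Their algorithm *EDI* asks $O(c\log n)$, where $c$ counts its restarts and is treated as small. Their experiments average over generated users. This leaves open how many questions a typical user must answer, and whether ordered attributes make the task harder.

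One might expect ordered attributes to be free, since there is nothing to learn about them. We show that they have a price, and we determine it. Call the contribution of the ordered attributes to a tuple's squared distance its *level*. A grade with six values creates at most six levels, whereas a price may create $n$. Up to a saturation point, each level costs a constant number of questions. Table 1 shows the two extremes.

| Number of levels | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $O(1)$, e.g., no ordered attribute | $\log n$ | $\log n+\log(1/\delta)$ | $\log n+\delta^{-(m-2)/2}$ |
| Unrestricted | $\log n$ | $\log n+\delta^{-1/2}$ | $\log n+\delta^{-(m-1)/2}$ |

**Table 1: Optimal order of the expected number of questions for finding the favorite of a uniformly random user, with $m$ unordered attributes and error $\delta$. Each entry is capped at $n$.**

**Contributions.** All results are for fixed $m$ and noiseless answers. The algorithms assume a known log-concave prior.

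- We prove a lower bound in terms of $n$, the number $L$ of levels, the output size $k$ and the error $\delta$, for the uniform prior (Theorem 3.1). For $m\ge2$ and $\delta=0$ it is $\Omega(n)$. Hence the parameter $c$ of *EDI* is $\Omega(n/\log n)$ on some datasets.
- We show that, once one ranking is likely, its top tuple can be checked with $O(L+\log(1/\delta)+\delta^{-(m-2)/2})$ questions for $m\ge2$ (Theorem 4.1). This is our main technical result. Comparing that tuple directly with its rivals gives the bound $O(\delta^{-(m-1)/2})$. The saving comes from comparing *rivals of equal level with each other*.
- We give algorithm *BC*, which matches the lower bound in all four parameters (Theorem 5.1). For $k=1$, algorithm *EBC* replaces $\log n$ by the entropy of the favorite (Theorem 5.3).
- We show that the $k$ nearest tuples, as an unranked set, can be found within the bound for the favorite alone (Theorem 5.4).

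Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bound. Section 4 treats the special case of a likely ranking, and Section 5 treats the general case. Section 6 concludes.

## 2 RELATED WORK

Section 2.1 covers guarantees that hold for every user, and Section 2.2 covers guarantees that average over users.

### 2.1 Worst-case Guarantees

Kane et al. [13] studied the classification of points by a halfspace, using label and comparison queries. They proved that $\Omega(n)$ queries may be needed in $\mathbb R^3$, and that logarithmically many suffice under margin or precision assumptions. Cohen-Addad et al. [5] carried this approach over to linear optimization, with bounds that depend on a conic dimension of the dataset. Conroy et al. [6] find a nearest neighbor with $O(m\log n)$ comparisons when the ideal point is itself a data point.

### 2.2 Average-case Guarantees

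Jamieson and Nowak [12] learn the whole ranking and average over a uniformly chosen realizable ranking. Bodini [2] found a gap in their analysis and determined the cost of their algorithm on random datasets. Karbasi et al. [14] give entropy bounds that depend on a doubling constant, for a target that lies in the dataset. Canal et al. [4] estimate the ideal point using log-concave posteriors.

In contrast, we allow an arbitrary dataset and an ideal point outside it. We know of no earlier result that measures the effect of ordered attributes.

We use several known ideas. Hiding many alternatives behind one ranking follows [7, 13]. Alternating halving questions with certificates is classical [10]. Lemma 3.3 is a floating-body estimate in the spirit of [1], and Lemma 3.6 is the polytope approximation of [3, 8]. Lemma 4.4 adapts the volume argument of [13]. The doubly exponential prefixes of Section 5.2 are familiar from distribution-sensitive search [11].

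## 3 PROBLEM DEFINITION

### 3.1 Terminologies

A dataset $D$ consists of $n\ge2$ tuples in $[0,1]^{d_o+m}$. The first $d_o\ge0$ attributes are ordered and the last $m\ge1$ are unordered. For a tuple $p$, let $\bar p\in\mathbb R^m$ be its unordered part. Its *level* is
$$w_p=\sum_{i\le d_o}\Big(\max_{q\in D}q[i]-p[i]\Big)^2 .$$
We write $L$ for an upper bound on the number of distinct levels. If $d_o=0$, we can take $L=1$.

A *user* is a point $x$ of the *expected space* $\mathcal E$, the bounding box of the points $\bar p$. As in [16], the user prefers tuples with a smaller squared distance
$$F_p(x)=\|x-\bar p\|^2+w_p .$$
Every difference $F_q-F_p$ is affine. We assume that no two tuples have the same function $F_p$, since no user could tell them apart.

The user is drawn from a known log-concave density $\mu$ on $\mathcal E$, such as a uniform or truncated Gaussian density. Ties have probability zero, and we ignore events of probability zero. The *posterior* is $\mu$ conditioned on the answers so far. It is a restriction of $\mu$ to a polyhedron, so it is again log-concave.

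Unless stated otherwise, constants depend only on $m$. We count only questions, not computation.

### 3.2 Interactive Framework

In each step, an algorithm shows two tuples of $D$ and learns which one the user prefers. Its *cost* is the expected number of questions. Its *error* is the probability of a wrong output. Both are taken over the user and any random bits.

**Problem 1.** *Given $D$, $\mu$, $1\le k\le n$ and $0\le\delta\le1/4$, output the user's $k$ nearest tuples in order, with error at most $\delta$ and the least possible cost.*

The case $k=1$ is IOU for a random user. Define
$$\Psi(t,\delta)=\min\big\{n,\ \delta^{-(m-1)/2},\ t+\log(1/\delta)+\delta^{-(m-2)/2}\big\}.$$
For $m=1$ we read this as $1$. For $m\ge2$ and $\delta=0$ we read it as $n$.

### 3.3 Lower Bound

**Theorem 3.1.** *Let $n$ be large enough in terms of $m$. For all $L\ge1$, $1\le k\le n$ and $0\le\delta\le1/4$, there is a dataset with $n$ tuples, at most $L$ levels and $\mathcal E=[0,1]^m$ on which, under the uniform prior, every randomized algorithm for Problem 1 has cost $\Omega(\log n+\Psi(k+L,\delta))$. The dataset needs at most one ordered attribute, and none if $L=1$.*

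We use the following lemma.

**Lemma 3.2.** *Let $q_1,\dots,q_N\in D$ be distinct, and let $G_0,\dots,G_N$ be disjoint sets of users, each of positive probability. Suppose that*

1. *all users in $G_0$ have the same strict ranking of $D$;*
2. *for $i\ge1$, the users in $G_i$ rank $D\setminus\{q_i\}$ in that same way, but have a different top-$k$ list;*
3. *$\mu(G_0)\ge4\delta$, and $\mu(G_i)\ge8\delta/N$ for $i\ge1$.*

*Then every algorithm with error at most $\delta$ has cost at least $\mu(G_0)N/8$.*

*Proof.* Fix the random bits. All users in $G_0$ produce the same run. Call the bits *short* if this run asks fewer than $N/4$ questions. In that case, more than $N/2$ of the $q_i$ are never shown, and the users of the corresponding sets $G_i$ also produce this run. The output is then wrong on $G_0$ or on all of these $G_i$. So short bits give an error that is positive and at least $4\delta$. The bits are therefore short with probability at most $1/4$, and the cost is at least $\frac34\mu(G_0)\frac N4$. □

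*Proof of Theorem 3.1.*

**The term $\log n$.** Place $n$ equally spaced tuples of level $0$ on the diagonal from $\mathbf 0$ to $\mathbf 1$. Each is the favorite with probability at most $m/(n-1)$. For fixed random bits, at most $2^t$ outputs can be reached within $t$ questions. Take $t=\lfloor\log_2((n-1)/(4m))\rfloor$. The algorithm stops correctly within $t$ questions with probability at most $1/4$, so it asks more with probability at least $1/2$.

This settles every case with $\Psi=O(1)$. From now on, $m\ge2$ and $\delta$ is below a small constant.

**Embedding.** We will build tuples and sets $G_i$ in $\mathbb R^m$, with levels $w\ge0$. All coordinates and levels will be $O(1)$, and $G_0$ will have volume $\Omega(1)$.

Apply the map $z\mapsto\frac14\mathbf 1+\varepsilon_0z$ and multiply the levels by $\varepsilon_0^2$. This preserves rankings and multiplies volumes by a constant. For a small constant $\varepsilon_0$, everything lies within $1/20$ of $\frac14\mathbf 1$, and the levels are at most $1/100$.

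Pad the dataset to $n$ tuples with level-$0$ tuples at $s\mathbf 1$, for $s=0$, $s=1$ and distinct values $s\in(0.9,1)$. Then $\mathcal E=[0,1]^m$. A user in any $G_i$ has $F\le0.02$ on the constructed tuples and $F\ge0.04$ on the padding, and ranks the padding by increasing $s$. Finally, one ordered attribute with value $1-\sqrt w$ realizes level $w$.

**A common gadget.** For integers $u,g\ge1$, let $T=\{1+1/g,\,1+2/g,\dots,2\}^u$ and $N=g^u$. For $z=(z_0,z')\in\mathbb R\times\mathbb R^u$ and $t\in T$, put
$$\xi(z)=\|z'\|^2-z_0,\qquad \ell_t(z)=\|z'-t\|^2-\xi(z)=z_0-2\langle t,z'\rangle+\|t\|^2 .$$
Define the compact sets
$$G_0=\{z'\in[1,2]^u,\ -2\le\xi\le-1\},\qquad G_t=\Big\{\|z'-t\|\le\tfrac1{4g},\ \tfrac1{8g^2}\le\xi\le\tfrac1{4g^2}\Big\}.$$
On $G_0$, every $\ell_t$ is positive. On $G_t$, we have $\ell_t\le-1/(16g^2)$, and $\ell_{t'}\ge5/(16g^2)$ for $t'\ne t$. The volume of $G_0$ is $1$, and that of $G_t$ is $\Theta(1/(Ng^2))$. So condition 3 of Lemma 3.2 holds when $g$ is at most a small constant times $\delta^{-1/2}$.

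In each construction below, we take the largest admissible $N$. If there is none, the claimed bound is $O(1)$ and is covered by $\log n$.

**(a) Levels.** Let $u=m-1$ and $N\le\min\{L-1,n-3\}$. Let the numbers $\lambda_t$ be $\theta,\theta^2,\dots,\theta^N$ in any order, for a small $\theta>0$. Put $p$ at the origin with level $0$, and define
$$\bar q_t=-\tfrac12\lambda_t\nabla\ell_t,\qquad w_{q_t}=\lambda_t\|t\|^2-\|\bar q_t\|^2 .$$
For small $\theta$ these levels are positive. We have $F_{q_t}-F_p=\lambda_t\ell_t$.

On the union of the user sets, each $|\ell_t|$ lies between two positive numbers independent of $\theta$. So, for small $\theta$, the tuples with $\ell_t>0$ follow $p$ in order of increasing $\lambda_t$, while a tuple with $\ell_t<0$ is the favorite. Lemma 3.2 gives $\Omega(\min\{n,L,\delta^{-(m-1)/2}\})$.

**(b) Output size.** Let $u=m-1$ and $2N\le\min\{k,n-2\}$. Choose $v\in[-2,-1]^u$ so that the points $o_t=(2\langle t,v\rangle-\|t\|^2,\ v)$ are distinct. A generic $v$ works. These points satisfy $\ell_t(o_t)=0$, and they differ only in their first coordinate, which is at most $-3$. Our users have $z_0\ge-1/4$, so they all rank the points $o_t$ in the same strict order.

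Place two level-$0$ tuples at $o_t\pm\theta\nabla\ell_t$. For small $\theta$, by compactness, the pairs keep this order and do not interleave. The order inside pair $t$ is given by the sign of $\ell_t$. Thus users in $G_t$ swap exactly this pair. Lemma 3.2, with $q_t$ either member of the pair, gives $\Omega(\min\{n,k,\delta^{-(m-1)/2}\})$.

**(c) One level, $m\ge3$.** Let $u=m-2$ and $N\le n-3$. Replace $\ell_t$ by the linear function $\tilde\ell_t(z,\zeta)=z_0-2\langle t,z'\rangle+\|t\|^2\zeta$ on $\mathbb R^m$. Replace each set $G$ by $\{(\zeta z,\zeta):z\in G,\ 1\le\zeta\le2\}$. Signs are preserved, and volumes change by a constant factor.

Put $p$ at the origin and $\bar q_t=-\frac12\lambda_t\nabla\tilde\ell_t$, all with level $0$. Then $F_{q_t}-F_p=\lambda_t(\tilde\ell_t+O(\theta))$. The argument of (a) gives $\Omega(\min\{n,\delta^{-(m-2)/2}\})$.

**(d) One level, $m=2$.** Let $N\le n-3$ and $t_i=10^{-i}$ for $1\le i\le N$. Put $p$ at the origin and $\bar q_i=(t_i,t_i^2)$, all with level $0$. For a user $(z_1,z_2)$, write $A=2z_2-1$ and $B=-2z_1$. Then
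$$F_{q_j}-F_p=t_j^4-At_j^2+Bt_j .$$
On $G_0=\{A\in[-2,-1],\ B\in[1,2]\}$, this is positive and increasing in $t_j$.

Let $G_i$ consist of the users with $A=at_i^2$ and $B=bt_i^3$, where $a\in[4,5]$ and $b\in[1,2]$. There the difference equals $t_i^4P(t_j/t_i)$, with $P(s)=s^4-as^2+bs$. We have $P(1)\le-1$. Also, $P$ is positive and increasing on $(0,0.1]$ and on $[10,\infty)$, with $P(0.1)<1<P(10)$. So $q_i$ moves to the front and nothing else changes.

The area of $G_i$ is $t_i^5/4\ge10^{-5N}/4$. Condition 3 therefore holds for $N$ up to a small constant times $\log(1/\delta)$. This gives $\Omega(\min\{n,\log(1/\delta)\})$.

Up to a constant factor, $\Psi(k+L,\delta)$ is at most the sum of the bounds from (a), from (b), and from (c) or (d). We choose the dataset that gives the largest of these bounds and $\log n$. □

### 3.4 Problem Characteristics

We need four tools, which are proved in Appendix A. Below, $\nu$ is any log-concave probability distribution with a density on $\mathbb R^m$.

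**Lemma 3.3.** *There is a constant $\beta>0$ with the following property. If every question within $S\subseteq D$ has an answer of $\nu$-probability below $\beta$, then one ranking of $S$ has $\nu$-probability at least $3/4$.*

We call such a ranking *dominant*. A question is *balanced* if both answers have posterior probability at least $\beta$.

**Lemma 3.4.** *Fix $S\subseteq D$. Starting from any posterior, a finite decision tree asks $O(\log|S|)$ balanced questions within $S$ in expectation, whatever other questions it asks.*

For a finite set $X\subset\mathbb R^m$, write $h_X(y)=\max_{a\in X}\langle a,y\rangle$.

**Lemma 3.5.** *Let $C\subseteq\mathbb R^m$ be convex with $\nu(C)\ge1/2$. There are numbers $0<\sigma_1\le\dots\le\sigma_m$ and coordinates $y$, obtained by a rigid motion followed by dividing coordinate $i$ by $\sigma_i$, such that:*

*(a) $C$ contains the unit ball;*

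*(b) for every finite $X$ and $0<\eta\le1$, we have $\nu\{y:1<h_X(y)\le1+\eta(1+\|y\|)\}=O(\eta)$.*

Suppose that $F_r<F_q$ throughout $C$. By (a), we can write
$$F_q-F_r=\lambda_{rq}\big(1-\langle a_{rq},y\rangle\big),\qquad\lambda_{rq}>0,\quad\|a_{rq}\|\le1. \tag{1}$$
A user who prefers $r$ to $q$ thus confirms that $\langle a_{rq},y\rangle\le1$.

**Lemma 3.6.** *Let $X$ be a finite subset of the unit ball of $\mathbb R^m$, and let $0<\eta\le1$.*

*(a) Some $Y\subseteq X$ of size $O(\eta^{-(m-1)/2})$ satisfies $h_X(y)\le h_Y(y)+\eta\|y\|$ for all $y$. For $m=1$, at most two points give $h_X=h_Y$.*

*(b) If $m\ge2$ and $X$ lies within distance $\eta$ of a hyperplane, then some $Y\subseteq X$ of size $O(\eta^{-(m-2)/2})$ satisfies $h_X(y)\le h_Y(y)+3\eta\|y\|$ for all $y$.*

## 4 SPECIAL CASE: A LIKELY RANKING

We first suppose that one ranking $\pi$ is already likely, and we check its top tuple. A user *passes* a set of questions if all the answers agree with $\pi$.

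**Theorem 4.1.** *Let $m\ge2$ and $0<\varepsilon\le1/4$. Let $S$ be a set of tuples with at most $L$ levels. Let $\pi$ be a ranking of $S$ with $\nu$-probability at least $1/2$, and let $p$ be its first tuple. There is a set of*
$$O\big(L+\log(1/\varepsilon)+\varepsilon^{-(m-2)/2}\big)$$
*questions within $S$ such that, with probability at most $\varepsilon$, the user passes although $p$ is not that user's best tuple in $S$. The same holds with "last" and "worst" in place of "first" and "best".*

Checking a rival $q$ means bounding $\langle a_{pq},y\rangle$. The points $a_{pq}$ may be spread over all $m$ dimensions. We will replace most of them by points that lie near one of $m+1$ hyperplanes, where Lemma 3.6(b) saves a dimension.

### 4.1 Grouping the Rivals

Apply Lemma 3.5 to the convex set of points with ranking $\pi$. Let $\eta$ be a small constant multiple of $\varepsilon$. For a rival $q\in S\setminus\{p\}$, abbreviate $a_q=a_{pq}$ and $\lambda_q=\lambda_{pq}$.

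Put two rivals in the same *group* if they have the same level and their vectors $a_q$ have the same sign pattern, with zero counted as positive. There are at most $2^mL$ groups. The *head* of a group is its first tuple in $\pi$. We compare $p$ with every head.

Let $q$ be a non-head with head $r$, and put $b_q=a_{rq}$. Since $F_q-F_p=(F_r-F_p)+(F_q-F_r)$, we have
$$\lambda_q=\lambda_r+\lambda_{rq},\qquad \lambda_qa_q=\lambda_ra_r+\lambda_{rq}b_q. \tag{2}$$
Hence $\lambda_r<\lambda_q$, and $a_q$ lies on the segment $[a_r,b_q]$.

For any tuple $q$, let $\hat q$ denote $\bar q$ in the coordinates $y$. Set
$$M=\max\{1,\|\hat p\|\},\qquad\lambda^*=\sigma_1^2M .$$
A non-head $q$ is *middle* if $\eta\lambda^*<\lambda_q<8\lambda^*/\eta^2$, and *outer* otherwise. The same interval is used for all groups.

### 4.2 Checking the Outer Rivals

Consider the coordinate hyperplanes $\{z[i]=0\}$ for $1\le i\le m$, together with the hyperplane $\{\langle z,\hat p\rangle=1\}$ when $\hat p\ne0$.

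**Lemma 4.2.** *For every outer rival $q$, the segment $[a_q,b_q]$ contains a point $c_q$ within distance $\eta$ of one of these hyperplanes.*

*Proof.* We have $F_q=\sum_i\sigma_i^2(y[i]-\hat q[i])^2+w_q$. Comparing linear coefficients in (1) gives
$$\hat q[i]=\hat p[i]+\frac{\lambda_qa_q[i]}{2\sigma_i^2},$$
and likewise for the head $r$. Since $q$ and $r$ have the same level, $F_q=F_r$ at their midpoint. That is, $\langle b_q,(\hat q+\hat r)/2\rangle=1$, or
$$1-\langle b_q,\hat p\rangle=\sum_{i=1}^m\frac{b_q[i]\,\big(\lambda_qa_q[i]+\lambda_ra_r[i]\big)}{4\sigma_i^2}. \tag{3}$$

*Case 1: $\lambda_q\le\eta\lambda^*$.* By the Cauchy–Schwarz inequality, the right side of (3) has absolute value at most $(\lambda_q+\lambda_r)/(4\sigma_1^2)\le\eta M/2$. If $\|\hat p\|<1$, this gives $\|\hat p\|\ge\langle b_q,\hat p\rangle\ge1/2$. So $M\le2\|\hat p\|$ in any event. Thus $b_q$ is within $\eta$ of $\{\langle z,\hat p\rangle=1\}$.

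*Case 2: $\lambda_q\ge8\lambda^*/\eta^2$.* If $a_q[i]b_q[i]\le0$ for some $i$, the segment meets $\{z[i]=0\}$. Otherwise, $b_q$ has the sign pattern of $a_q$, which is also that of $a_r$. Every product in (3) is then nonnegative, so
$$\frac{\lambda_q\,a_q[1]\,b_q[1]}{4\sigma_1^2}\le1+\|\hat p\|\le2M .$$
Hence $0<a_q[1]b_q[1]\le\eta^2$, and one endpoint is within $\eta$ of $\{z[1]=0\}$. □

**Lemma 4.3.** *There are $O(\eta^{-(m-2)/2})$ questions such that a user who passes them and the head questions satisfies $\langle a_q,y\rangle\le1+3\eta\|y\|$ for every outer rival $q$.*

*Proof.* Assign each $c_q$ to a hyperplane given by Lemma 4.2. Apply Lemma 3.6(b) to each of the at most $m+1$ resulting sets. For every selected point $c_q$, compare $q$ with $p$ and with its head.

For a passing user and a selected $q$, both $\langle a_q,y\rangle$ and $\langle b_q,y\rangle$ are at most $1$. Therefore $\langle c_q,y\rangle\le1$. By Lemma 3.6(b), every outer $q$ then satisfies $\langle c_q,y\rangle\le1+3\eta\|y\|$.

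By (2), the points $a_r,a_q,c_q,b_q$ lie on a segment in this order. So $a_q$ is a convex combination of $a_r$ and $c_q$. The head question gives $\langle a_r,y\rangle\le1$, and the claim follows. □

### 4.3 Checking the Middle Rivals

**Lemma 4.4.** *There are $O(\log(1/\eta))$ questions such that a user who passes them satisfies $\langle a_q,y\rangle\le1+\eta(1+\|y\|)$ for every middle rival $q$.*

*Proof.* Let $v_p=0$. For middle $q$, let $v_q=\frac{\lambda_q}{\eta\lambda^*}(-a_q,1)\in\mathbb R^{m+1}$. Then $\|v_q\|\le12\eta^{-3}$ and $\langle v_q,(y,1)\rangle=(F_q-F_p)/(\eta\lambda^*)$.

We build a chain $q_0=p,q_1,q_2,\dots$ and symmetric convex bodies $Z_j$. Let $Z_0$ be the ball of radius $\eta$ about the origin. Scan the middle rivals in the order $\pi$. Suppose that the chain currently ends at $q_j$ and the next rival is $q$. If $v_q-v_{q_j}\in Z_j$, skip $q$. Otherwise set
$$q_{j+1}=q,\qquad\Delta_{j+1}=v_q-v_{q_j},\qquad Z_{j+1}=Z_j+[-1,1]\,\Delta_{j+1}.$$

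Since $\Delta_{j+1}\notin Z_j$, the translates $Z_j\pm\Delta_{j+1}$ are disjoint. So each extension at least doubles the volume. After $t$ extensions,
$$2^t\eta^{m+1}\le(\eta+24t\eta^{-3})^{m+1},$$
which gives $t=O(\log(1/\eta))$.

Compare consecutive tuples of the chain. A passing user has $\langle\Delta_i,(y,1)\rangle\ge0$ for all $i$. We have $v_{q_j}=\sum_{i\le j}\Delta_i$. Thus every middle rival, skipped or not, satisfies
$$v_q=\sum_{i\le j}(1+\alpha_i)\Delta_i+z$$
for some $j$, with $|\alpha_i|\le1$ and $\|z\|\le\eta$. Hence $\langle v_q,(y,1)\rangle\ge-\eta(1+\|y\|)$. Dividing by $\lambda_q/(\eta\lambda^*)\ge1$ proves the claim. □

### 4.4 Summary

*Proof of Theorem 4.1.* Ask the head questions and those of Lemmas 4.3 and 4.4. Let $X=\{a_q:q\in S\setminus\{p\}\}$. A passing user has $h_X(y)\le1+3\eta(1+\|y\|)$. A user who prefers some rival to $p$ has $h_X(y)>1$. By Lemma 3.5(b), both hold with probability $O(\eta)$, which is at most $\varepsilon$ by the choice of $\eta$.

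For the last tuple, replace every $F_q$ by $-F_q$ and reverse $\pi$. The right side of (3) changes sign. Both cases of Lemma 4.2 use only its absolute value and the fact that its terms have a common sign. The rest of the proof is unchanged. □

## 5 GENERAL CASE

We now remove the assumption that a likely ranking is known.

### 5.1 Algorithm BC

Algorithm *BC* (Balance and Check) asks balanced questions until a dominant ranking $\pi=(p_1,\dots,p_n)$ appears. It then applies the smallest of three tests.

- **T1.** Ask all $n-1$ consecutive pairs of $\pi$.
- **T2.** Apply Lemma 3.5 to the region of $\pi$. Apply Lemma 3.6(a) to $X=\{a_{p_ip_{i+1}}:i<n\}$, with $\eta$ a small constant multiple of $\delta$. Ask the selected pairs.
- **T3** (for $m\ge2$). Ask the consecutive pairs among $p_1,\dots,p_k$. Add the questions of Theorem 4.1 for $S=\{p_k,\dots,p_n\}$ and $\varepsilon=\delta/2$.

If $\delta=0$, we use T1 for $m\ge2$, and the exact two-question version of T2 for $m=1$.

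**Algorithm 1: BC**

1. While $D$ has a balanced question, ask one.
2. Let $\pi$ be the dominant ranking given by Lemma 3.3. Ask the smallest test for $\pi$.
3. If the user passes, return $p_1,\dots,p_k$. Otherwise go to line 1.

**Theorem 5.1.** *For every dataset with at most $L$ levels and every log-concave prior, BC solves Problem 1 with cost $O(\log n+\Psi(k+L,\delta))$.*

*Proof.* Each balanced question and each failed test excludes a ranking of positive probability. So the decision tree is finite. By Lemma 3.4, line 1 costs $O(\log n)$ over the whole run.

Condition on the history at the start of a test. Every user with ranking $\pi$ passes, so the test is passed with probability at least $3/4$. The expected number of tests is therefore at most $4/3$. Each test has $O(\Psi(k+L,\delta))$ questions.

Under the same conditioning, the probability of passing with a different top-$k$ list is at most $\delta/2$. For T1 and the exact version of T2, it is zero. For T2 in general, such a user has $1<h_X(y)\le1+\eta\|y\|$, and Lemma 3.5(b) applies. For T3, such a user prefers a later tuple to $p_k$, and Theorem 4.1 applies. The total error is at most $\frac43\cdot\frac\delta2\le\delta$. □

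**Corollary 5.2.** *Fix $m$ and let $n$ be large enough. Under the uniform prior, the optimal cost of Problem 1 on a worst-case dataset with $n$ tuples and at most $L$ levels is $\Theta(\log n+\Psi(k+L,\delta))$. For $m=2$, $\delta=n^{-2}$ and $L\le n$, it is $\Theta(\log n+k+L)$.*

### 5.2 Algorithm EBC

Let $k=1$, and let $H$ be the entropy, in bits, of the user's favorite under $\mu$. Sort the tuples by decreasing prior probability of being the favorite. Let $D_s$ consist of the first $\min\{s,n\}$ of them. Algorithm *EBC* (Entropy-sensitive BC) asks about popular tuples first.

Suppose that $p$ is the favorite with posterior probability at least $1/2$. Apply Lemma 3.5 to the region in which $p$ is the favorite. Apply Lemma 3.6(a) to $\{a_{pq}:q\ne p\}$, with $\eta$ a small constant multiple of $\delta$. The selected rivals and $p$ form a *shortlist* $S$ of size $O(\min\{n,\delta^{-(m-1)/2}\})$. By Lemma 3.5(b), the probability that $p$ is best in $S$ but not in $D$ is at most $\delta/8$. If $\delta=0$, we take $S=D$ for $m\ge2$, and the exact version for $m=1$.

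**Algorithm 2: EBC**

1. While no tuple is the favorite with posterior probability at least $1/2$, ask a balanced question within $D_s$, with $s$ as small as possible.
2. Let $p$ be a tuple that reaches $1/2$, and form its shortlist $S$.
3. Run *BC* on $S$, with the same functions $F_q$, the current posterior, $k=1$ and error $\delta/8$.
4. If it returns $p$, return $p$. Otherwise go to line 1.

**Theorem 5.3.** *For every dataset with at most $L$ levels and every log-concave prior, EBC finds the favorite with error at most $\delta$ and cost $O(H+\Psi(L,\delta))$.*

*Proof.* By Lemma 3.3, line 1 always has a question to ask. If line 3 returns a tuple other than $p$, then the posterior probability that $p$ is the favorite has dropped to at most $1/4$. Some ranking of positive probability has then been excluded, so the decision tree is finite.

Each execution of line 3 returns $p$ with probability at least $1/2-\delta/8\ge1/4$. There are thus at most $4$ executions in expectation. Each causes a wrong output with conditional probability at most $\delta/8+\delta/8$, so the error is at most $\delta$. We have $\log|S|=O(\Psi(L,\delta))$, so each execution costs $O(\Psi(L,\delta))$ by Theorem 5.1.

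It remains to bound the cost of line 1. Let $J$ be the position of the favorite in the sorted list, and let $s_j=2^{2^j}$ for $j\ge0$. Let $E_j$ be the event that line 1 ever selects a question that is not within $D_{s_j}$.

At the first such moment, $D_{s_j}$ has no balanced question. By Lemma 3.3, one tuple is best in $D_{s_j}$ with posterior probability at least $3/4$. That tuple is the favorite with posterior probability below $1/2$. So $J>s_j$ with posterior probability at least $1/4$. Consequently,
$$\Pr[E_j]\le4\Pr[\log_2J>2^j].$$
From that moment on, Lemma 3.4 allows $O(2^j)$ balanced questions within $D_{s_{j+1}}$ in expectation. The questions within $D_{s_0}$ cost $O(1)$. Line 1 therefore costs
$$O\Big(1+\sum_{j\ge0}2^j\Pr[\log_2J>2^j]\Big)=O(1+\mathbb E\log_2J).$$
The $i$-th tuple is the favorite with probability at most $1/i$, so $\mathbb E\log_2J\le H$. □

On every dataset, every algorithm with error at most $\delta$ has cost at least $H-1-\delta\log_2n$. Indeed, for fixed random bits the answer sequences form a prefix-free code, so their entropy is at most their expected length. Fano's inequality then gives the bound.

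### 5.3 Extension to the Set of k Nearest Tuples

Wang and Wong concentrate on the favorite because returning $k$ tuples appears to need many more questions. In our setting, the worst-case bound grows with $k$ only if those tuples must be ordered.

**Theorem 5.4.** *For every $k$, every dataset with at most $L$ levels and every log-concave prior, the unranked set of the $k$ nearest tuples can be found with error at most $\delta$ and cost $O(\log n+\Psi(L,\delta))$.*

*Proof.* In *BC*, replace T3 by two applications of Theorem 4.1 with $\varepsilon=\delta/4$. The first checks that $p_k$ is the worst of $p_1,\dots,p_k$. The second checks that it is the best of $p_k,\dots,p_n$. If both statements are true, the returned set is correct. The analysis of Theorem 5.1 now applies. □

## 6 CONCLUSION

For a fixed number of unordered attributes and a uniformly random user, we determined the cost of interactive mining on a worst-case dataset. The upper bounds hold for every known log-concave prior. Ordered attributes enter only through the number of levels, and they enter additively until the cost saturates.

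Our results concern the number of questions, and we report no experiments. The constants grow quickly with $m$, and the hard datasets use values of very different magnitudes. The best dependence on $m$ and the case of an unknown prior remain to be studied.

## Appendix A PROOFS

We use two published facts.

- **Envelope** [15]. There are $A,\alpha>0$, depending only on $m$, such that every log-concave density $f$ on $\mathbb R^m$ with mean zero and identity covariance satisfies $f(y)\le Ae^{-\alpha\|y\|}$.
- **Centroid** [9]. A closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e>1/3$ of its volume.

**Proof of Lemma 3.3.** After an affine map, the density $f$ of $\nu$ satisfies the envelope bound. Choose a constant $0<\tau<A$ with $\int\min\{\tau,Ae^{-\alpha\|y\|}\}\,dy\le1/8$. The set $U=\{f\ge\tau\}$ is bounded and convex, and $\nu(U)\ge7/8$. Its volume lies between $7/(8A)$ and $1/\tau$.

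Let $z$ be the centroid of $U$. Put $\gamma=\tau/(8Am)$ and $U'=(1-\gamma)U+\gamma z\subseteq U$. Then $\nu(U\setminus U')\le Am\gamma/\tau=1/8$, so $\nu(U')\ge3/4$.

A point $(1-\gamma)y_0+\gamma z$ of $U'$ is the centroid of $(1-\gamma)y_0+\gamma U\subseteq U$. So every closed halfspace that meets $U'$ has probability at least $\beta:=7\tau\gamma^m/(24A)$. An answer of probability below $\beta$ is therefore given by nobody in $U'$. Under the hypothesis, all of $U'$ has one ranking of $S$. □

**Proof of Lemma 3.4.** The rankings of $S$ with positive probability correspond to cells of an arrangement of at most $\binom{|S|}2$ hyperplanes. There are at most $|S|^{2m}$ cells, so the ranking has entropy at most $2m\log_2|S|$.

No question increases the expected posterior entropy of the ranking. The answer to a question within $S$ is a function of the ranking. If that question is balanced, it lowers the expected entropy by at least the binary entropy of $\beta$. Summing over the nodes of the tree, weighted by their probabilities, proves the lemma. □

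**Proof of Lemma 3.5.** Center $\nu$, rotate to the principal axes of its covariance, and divide by the standard deviations, listed in increasing order. By the envelope bound, a ball about the origin of some constant radius $R$ has probability at least $3/4$. Its intersection with $C$ has volume at least $1/(4A)$, and has surface area at most that of the ball.

The volume of a convex body is at most its inradius times its surface area. So $C$ contains a closed ball of constant radius $\rho$, centered within $R$ of the origin. Move the origin to its center and divide all coordinates by $\rho$. This gives (a). The new density is at most $A'e^{-\alpha'\|y\|}$, for constants $A',\alpha'>0$.

For (b), let $P_j=\{y:h_X(y)\le1,\ \|y\|\le j+1\}$ for integers $j\ge0$. This set is convex and contains the origin. A point of the event with $j\le\|y\|<j+1$ lies in $(1+\eta(j+2))P_j\setminus P_j$. That set has volume
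$$\big((1+\eta(j+2))^m-1\big)\operatorname{vol}(P_j)=O\big(\eta(j+2)^{2m}\big).$$
Multiplying by $A'e^{-\alpha'j}$ and summing over $j$ gives $O(\eta)$. □

**Proof of Lemma 3.6.** (a) For $m=1$, take the smallest and the largest point. For $m\ge2$ and a unit vector $y$, let $a(y)\in X$ attain $h_X(y)$, and put $z(y)=a(y)+y$. This point lies on the boundary of the convex body $\operatorname{conv}X+B$, where $B$ is the unit ball.

That boundary is the image of the sphere of radius $2$ under the nearest-point map, which is 1-Lipschitz. So it splits into $O(\eta^{-(m-1)/2})$ pieces of diameter at most $\sqrt\eta$. From each piece that contains some $z(y')$, choose one and put $a(y')$ in $Y$. If $z(y)$ lies in the same piece, then
$$\langle a(y)-a(y'),y\rangle\le\langle a(y)-a(y'),y-y'\rangle\le\tfrac14\|z(y)-z(y')\|^2\le\eta .$$
Homogeneity extends the bound to all $y$.

(b) Project $X$ orthogonally onto the hyperplane. The projections lie in a unit ball of that hyperplane, so (a) applies in dimension $m-1$. The normal component of $y$ contributes equally to all projections. Let $Y$ contain one preimage of each selected point. Passing to the projections and back loses at most $2\eta\|y\|$. □
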